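# Kernel PCA Beyond the Data: Sharp Landmark Thresholds for Plain Nyström Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uniformly sampled landmarks Nyström kernel PCA needs when the kernel is Gaussian. The answer comes from identifying the space that the landmarks span. For light-tailed data in dimension $d$, the span of $m$ landmarks is asymptotically the space of Taylor features of degree $(d!\,m)^{1/d}$, whatever the density, so it reconstructs points far outside the sample. For Gaussian data, $\ell$ principal components require $c\ell$ landmarks, with an explicit sharp constant $c$. Earlier guarantees required exponentially many. For power-law data with eigenvalues $i^{-\alpha}$, the threshold is $\ell^{\min(\alpha,2)}$. We also find the error exponent for every polynomial scaling of components, landmarks and sample size. It shows that, for $\alpha>2$, the known error plateau of exact kernel PCA is followed by a second descent. Finally, we determine up to a logarithm in the exponent how large the expansion coefficients must be to obtain the power-law gains.

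## 1 Introduction

Subsampling is the simplest way to make a kernel method affordable, and a basic problem is to know how small the subsample can be before accuracy is lost. The Nyström method replaces the feature space by the span of $m$ sample points, called landmarks. Its theory distinguishes plain (uniform) sampling from sampling by leverage scores (Rudi et al., 2015). Plain sampling rarely visits regions of low density, and its guarantees are much weaker.

For kernel PCA (KPCA), this comparison was made by Sterge et al. (2019). Suppose that there are $n$ observations and that the $\ell$-th eigenvalue of the covariance operator is of order $n^{-\theta}$, with $\theta<1$. They need $m\gtrsim n^\theta\log n$ plain landmarks to match their bound for exact KPCA, and the same requirement appears for centered KPCA in Sterge and Sriperumbudur (2022). This is roughly the number of draws needed to visit every region of probability $n^{-\theta}$.

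In this paper we ask what becomes of all the landmarks that fall in the bulk of the distribution. *Which subspace do they span, and can they replace the missing landmarks in the tails?* We answer this for the Gaussian kernel, which is the one used in the experiments of Sterge et al. The landmarks in the bulk reconstruct a ball of radius $(d!\,m)^{1/(2d)}$, and nothing beyond it (Theorem 4.1). This gives the following thresholds for an error $1+o(1)$ times that of population KPCA.

| Data | Earlier bound, plain | Earlier bound, leverage scores | Threshold for plain sampling |
|---|---|---|---|
| Gaussian, $d=1$, $\lambda_i\asymp e^{-\tau i}$ | $n^\theta\log n$ | $(\log n)^2$ | $\theta\log n/\log\cosh\tau$ |
| Power law, $\lambda_i\asymp i^{-\alpha}$, $\alpha>2$ | $\ell^\alpha\log n$ | $\ell\log n$ | $\ell^2$ |
| Power law, $1<\alpha<2$ | $\ell^\alpha\log n$ | $\ell\log n$ | $\ell^\alpha$ |

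The analysis also gives new results for exact KPCA. The bounds of Rudi et al. (2013) and Sterge et al. (2019) stop improving at about $\ell=n^{1/\alpha}$. For $\alpha>2$ we prove that this plateau is real, that it ends at $\ell=n^{2/\alpha}$, and that the error then falls again.

It is known that the Gaussian kernel extrapolates (Vazquez and Bect, 2010; see also Karvonen and Oates, 2026). The closest quantitative result we know is due to Yarotsky (2013), who determines the interpolation error on a fixed interval up to factors $e^{O(m)}$. Belkin (2018) uses fill distances to obtain nearly exponential bounds on bounded domains. Our thresholds are decided at distances from the bulk that grow with $m$, which these results do not cover. For general i.i.d. landmarks, Hayakawa et al. (2023) obtain errors of order $\mathrm{polylog}(m)/m$ under exponential eigenvalue decay. Polynomial spaces also arise in the flat limit (Schaback, 2005; Barthelmé and Usevich, 2021), where the points are fixed and the bandwidth grows. Here the bandwidth is fixed and the number of points grows.

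Section 2 fixes notation and Section 3 describes the estimators. Section 4 states the results and Section 5 proves them, using three auxiliary facts from the appendix.

## 2 Definitions and Notation

For $x\in\mathbb R^d$, $|x|$ is the Euclidean norm and $\langle x\rangle:=1\vee\max_j|x_j|$, where $\vee$ and $\wedge$ denote maximum and minimum. We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|$ denotes both the Hilbert space norm and the operator norm. All projectors are orthogonal.

Let $\Pi_K$ be the space of real polynomials of degree at most $K$, and let $N_K=\binom{K+d}{d}$ be its dimension. For $q\in\Pi_K$, let $\|q\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and $|q(x)|\le\|q\|_1\langle x\rangle^K$. Put
$$D_m:=(d!\,m)^{1/d},$$
so that $N_K/m\to c^d$ when $K/D_m\to c$.

The dimension and the data distribution are fixed, and constants in $\lesssim,\gtrsim,\asymp$ may depend on them. We write $A\lesssim_p B$ if $A/B$ is bounded in probability. "With high probability" (w.h.p.) means with probability tending to one.

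## 3 Nyström KPCA with the Gaussian Kernel

**Assumption 3.1.** The kernel is $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$, with RKHS $\mathcal H$ and $k_x:=k(\cdot,x)$. The variables $X,X_1,X_2,\dots$ are i.i.d. with a density $p(x)\lesssim(1+|x|)^{-\alpha d}$ for some $\alpha>1$.

Any other fixed bandwidth reduces to this one by rescaling the data.

### 3.1 The Estimators

Let $C=\mathbb E[k_X\otimes k_X]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $C_n=\frac1n\sum_{i\le n}k_{X_i}\otimes k_{X_i}$. The reconstruction error of a projector $P$ is
$$R(P)=\int\|(I-P)k_x\|^2p(x)\,dx=\operatorname{tr}((I-P)C).$$
Its minimum over projectors of rank $\ell$ is $R_{C,\ell}=\sum_{i>\ell}\lambda_i$.

By exchangeability we may take the plain landmarks to be $X_1,\dots,X_m$. Let $\mathbf K_{mm}$ be their Gram matrix, and let $P_m$ project onto $\mathcal H_m=\operatorname{span}\{k_{X_i}:i\le m\}$. For $\ell\le m\le n$, Nyström KPCA returns the projector $P_m^\ell(C_n)$ onto the $\ell$ leading eigenfunctions of $P_mC_nP_m$, with ties broken arbitrarily. Its error is $R^{nys}_{C_n,\ell}:=R(P_m^\ell(C_n))$. Exact empirical KPCA is the case $m=n$.

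### 3.2 Taylor Features

The space $\mathcal H$ consists of the functions $f(x)=k_0(x)\sum_\nu a_\nu x^\nu$ with $\|f\|^2=\sum_\nu\nu!\,a_\nu^2<\infty$ (Steinwart et al., 2006). Hence
$$\|k_0q\|\le\sqrt{K!}\,\|q\|_1,\qquad q\in\Pi_K.\tag{1}$$
Let $T_J$ project onto $k_0\Pi_{\lfloor J\rfloor}$, the span of the Taylor features of Cotter et al. (2011). The multinomial theorem gives
$$\|(I-T_J)k_x\|^2=\mathbb P\{\mathrm{Poisson}(|x|^2)>J\}.\tag{2}$$
For integer $J$ this is at most $|x|^{2J}/J!$, and so at most $e^{-J}$ when $|x|^2\le J/8$.

By Plancherel's theorem, every $f\in\mathcal H$ and every finite-rank projector $Q$ satisfy
$$\int f^2dx\le(2\pi)^{d/2}\|f\|^2,\qquad\int\|Qk_x\|^2dx\le(2\pi)^{d/2}\operatorname{rank}Q.\tag{3}$$
Finally, for any projectors $P$ and $T$,
$$\|(I-P)k_x\|\le\|(I-T)k_x\|+\|(I-P)T\|,\qquad\sqrt{R(P)}\le\sqrt{R(T)}+\|(I-P)T\|.\tag{4}$$

## 4 Landmarks vs. Accuracy: Main Results

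The first result compares the Nyström space with two Taylor spaces of nearly equal degree.

**Theorem 4.1.** *Let Assumption 3.1 hold, fix $\varepsilon,\eta\in(0,\frac12)$, and write $D=D_m$. Let $P_m^\circ$ project onto the span of those $k_{X_i}$, $i\le m$, for which $|X_i|\le D^{1/2-\eta}$. Then w.h.p. as $m\to\infty$:*

*(i)* $\ \|(I-P_m)\,T_{(1-\varepsilon)D}\|\le D^{-\varepsilon D/10}$;

*(ii)* $\ \|(I-T_{(1+\varepsilon)D})\,P_m^\circ\|\le D^{-\varepsilon\eta D/2}$;

*(iii)* $\ \lambda_{\min}(\mathbf K_{mm})\ge D^{-(1+\varepsilon)D}$.

If $X$ has a moment of order greater than $2d$ and $\eta$ is small, then $P_m^\circ=P_m$ w.h.p. In that case $\mathcal H_m$ is, to first order, independent of the distribution. By (2) and (4), the error $\|(I-P_m)k_x\|$ then passes from $0$ to $1$ at $|x|=(1+o(1))\sqrt{D_m}$.

Earlier guarantees for plain sampling are expressed through $\mathcal N_{C,\infty}(t)=\sup_x\langle k_x,(C+tI)^{-1}k_x\rangle$. Here this quantity equals its largest possible value $1/t$, because $\langle k_x,Ck_x\rangle\to0$ as $|x|\to\infty$. The next two corollaries therefore cannot be obtained by estimating it more carefully.

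**Corollary 4.2 (Polynomial decay).** *Suppose $p(x)\asymp(1+|x|)^{-\alpha d}$ with $\alpha>1$.*

*(i) We have $\lambda_i\asymp i^{-\alpha}$ and $R_{C,\ell}\asymp\ell^{1-\alpha}$.*

*(ii) If $\alpha>2$, then*
$$R(P_m)=(1+o_p(1))\,\mathbb P\{|X|^2>D_m\}\asymp_p m^{-(\alpha-1)/2}.$$
*If $\alpha<2$, then $R(P_m)\asymp_p m^{-(1-1/\alpha)}$. If $\alpha=2$, then $m^{-1/2}(\log m)^{-d/2}\lesssim_pR(P_m)\lesssim_pm^{-1/2}$.*

*(iii) Let $\ell\to\infty$ with $\ell^\alpha(\log n)^2\lesssim n$. Then, in probability,*
$$\frac{R^{nys}_{C_n,\ell}}{R_{C,\ell}}\to\begin{cases}1&\text{if }m/\ell^{\alpha\wedge2}\to\infty,\\ \infty&\text{if }m/\ell^{\alpha\wedge2}\to0.\end{cases}$$
*For $\alpha=2$, the second condition is replaced by $m(\log m)^d/\ell^2\to0$.*

*(iv) Let $\ell\asymp n^{\theta/\alpha}$ and $m\asymp n^\mu$, with $0<\theta/\alpha\le\mu\le1$. Then*
$$R^{nys}_{C_n,\ell}=n^{-(1-1/\alpha)\gamma+o_p(1)},\qquad\gamma=\min\Big\{\theta,\ \mu\big(1\vee\tfrac\alpha2\big),\ 1\vee\tfrac\theta2\Big\}.$$

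*Remark 1.* A Student distribution with $\nu$ degrees of freedom has $\alpha=1+\nu/d$. For exact KPCA ($\mu=1$) and $\alpha>2$, part (iv) gives
$$\gamma=\begin{cases}\theta,&0<\theta\le1,\\ 1,&1\le\theta\le2,\\ \theta/2,&2\le\theta\le\alpha.\end{cases}$$
In the first regime the components describe the region that is densely sampled. In the second, further components leave the exponent unchanged. In the third, components with extremely small empirical eigenvalues reconstruct a larger region by extrapolation. For $\alpha>3$ the final error is polynomially smaller than $1/n$.

**Corollary 4.3 (Exponential decay).** *Let $X$ be Gaussian, with covariance eigenvalues $\sigma_1^2,\dots,\sigma_d^2>0$. Define $\tau_j>0$ by $\cosh\tau_j=1+1/(2\sigma_j^2)$, and put*
$$\bar\tau=(\tau_1\cdots\tau_d)^{1/d},\qquad\tau_*=\min_j\log\cosh\tau_j.$$

*(i) We have $-\log R_{C,\ell}=(1+o(1))\,\bar\tau D_\ell$ and $-\log R(P_m)=(1+o_p(1))\,\tau_*D_m$.*

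*(ii) Let $\ell\to\infty$ with $R_{C,\ell}\gtrsim n^{-\theta}$ for some $\theta<1$. Then, in probability,*
$$\frac{R^{nys}_{C_n,\ell}}{R_{C,\ell}}\to\begin{cases}1&\text{if }\liminf m/\ell>(\bar\tau/\tau_*)^d,\\ \infty&\text{if }\limsup m/\ell<(\bar\tau/\tau_*)^d.\end{cases}$$

Every landmark method needs $m\ge\ell$. So for Gaussian data no sampling scheme saves more than the constant factor $(\bar\tau/\tau_*)^d$ over plain sampling. For $d=1$ and $\ell=\lceil\tau^{-1}\log n^\theta\rceil$, the threshold is the one in the table.

These results concern the estimator as defined, in exact arithmetic, and extrapolation uses large coefficients. At the threshold of Corollary 4.3 the cost is mild: by Theorem 4.1(iii), the logarithm of the condition number of $\mathbf K_{mm}$ is $O(\log n\log\log n)$. For power laws it is much larger, and it cannot be avoided.

**Proposition 4.4.** *In the setting of Corollary 4.2, let $b=b_m\ge0$ be deterministic. Let $Q$ be any data-dependent projector whose range has an orthonormal basis $f_j=\sum_{i\le m}c_{ij}k_{X_i}$ with all $|c_{ij}|\le e^b$. Then*
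$$R(Q)\gtrsim_p\big(m^{1/\alpha}\vee b^{d/2}\big)^{1-\alpha}.$$

An error of order $R_{C,\ell}$ thus requires either $m\gtrsim\ell^\alpha$ or $b\gtrsim\ell^{2/d}$. The exponent of Sterge et al. (2019) is therefore optimal among methods with polynomially bounded coefficients. In the other direction, let $\alpha>2$ and $m\asymp\ell^2$. Then $R(P_m)\lesssim_pR_{C,\ell}$, and Theorem 4.1(iii) gives $b\lesssim\ell^{2/d}\log\ell$ w.h.p. for every unit vector in $\mathcal H_m$. So the condition on $b$ is sharp up to a logarithm.

The sufficient condition on $m$ extends to other entire kernels.

**Proposition 4.5.** *Keep the density and the conditions on $\ell$ from Corollary 4.2(iii), but let $k(x,y)=\int e^{i\omega\cdot(x-y)}\Lambda(\omega)\,d\omega$. Suppose that $\Lambda$ is a bounded symmetric probability density with $\int e^{a|\omega|^\zeta}\Lambda(\omega)\,d\omega<\infty$ for some $a>0$ and $\zeta>1$. If $m\ge\ell^\kappa$ for some $\kappa>\zeta/(\zeta-1)$, then $R^{nys}_{C_n,\ell}/R_{C,\ell}\to1$ in probability.*

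For example, $\ell^{1+\varepsilon}$ plain landmarks suffice for the sinc kernel, for every $\alpha>1$ and $\varepsilon>0$.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

Call an index set $G$ **$(K,s)$-free** if for each $j\in G$ there is $L_j\in\Pi_K$ with
$$L_j(X_i)=\delta_{ij}\quad(i\in G),\qquad\|L_j\|_1\le(s\langle X_j\rangle)^{-K}.$$
This property depends only on the points indexed by $G$, and it passes to subsets. We deduce the theorem from Lemmas 5.3 and 5.4 below, using $K!=K^{K+o(K)}$ throughout.

*(i)* A function orthogonal to $\mathcal H_m$ vanishes at the landmarks. Apply Lemma 5.3 with $K=\lfloor(1-\varepsilon/2)D\rfloor$ and with $\varepsilon/2$ in place of $\varepsilon$. For large $m$ we have $(1-\varepsilon/2)K\ge(1-\varepsilon)D$, so
$$\|T_{(1-\varepsilon)D}(I-P_m)\|\le K^{-\varepsilon K/6}\le D^{-\varepsilon D/10}.$$

*(ii)* Take $K\sim D$ and $L_1,\dots,L_m$ from Lemma 5.4. Put $J=\lfloor(1+\varepsilon)D\rfloor$ and $\rho=D^{1/2-\eta}$. Let $\|f\|=1$ and $T_Jf=0$. By (2), $|f(x)|\le|x|^J/\sqrt{J!}$. Define
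$$q=\sum_{i\le m:\,|X_i|\le\rho}f(X_i)\,e^{|X_i|^2/2}L_i.$$
The functions $f$ and $k_0q$ agree at the landmarks that define $P_m^\circ$, so $P_m^\circ f=P_m^\circ(k_0q)$. By (1),
$$\|P_m^\circ f\|\le\sqrt{K!/J!}\;m\,e^{D/2}d^{J/2}(\log m)^{cK}\rho^{J-K}=D^{-\varepsilon\eta D+o(D)}.$$

*(iii)* The pointwise product $f_i=k_{X_i}L_i$ satisfies $f_i(X_j)=\delta_{ij}$. Translations preserve the norm of $\mathcal H$, so (1) gives
$$\|f_i\|\le\sqrt{K!}\,\|L_i(X_i+\cdot)\|_1\le\sqrt{K!}\,(2\langle X_i\rangle)^K\|L_i\|_1\le D^{D/2+o(D)}.$$
If $f=\sum_jc_jk_{X_j}$, then $c_i=\langle f,f_i\rangle$. Hence $\sum_ic_i^2\le D^{D+o(D)}\,c^\top\mathbf K_{mm}c$. ∎

The lemmas must keep all interpolation constants of size $K^{o(K)}$, while using only $(1+o(1))m$ polynomials. A direct union bound over the points would lose a factor $K^{cK}$, so we first treat most of the points and then handle the rest. The constants $c_0,\beta$ are those of Proposition A.1.

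**Lemma 5.1.** *If $K\ge1$, $0<s<1$ and $M\le N_K$, then a largest $(K,s)$-free set $G\subset[M]$ satisfies $\mathbb E(M-\#G)\le c_0s^\beta M$.*

*Proof.* For each $j\in[M]$, choose a nonzero $q_j\in\Pi_K$ that vanishes at the other $M-1$ points and is a measurable function of those points. By Proposition A.1, $|q_j(X_j)|>\|q_j\|_1(s\langle X_j\rangle)^K$ with probability at least $1-c_0s^\beta$. The indices for which this holds form a free set, with $L_j=q_j/q_j(X_j)$. ∎

**Lemma 5.2.** *Let $K\to\infty$ with $\limsup N_K/m<1$. Then w.h.p. every $q\in\Pi_K$ satisfies*
$$\|q\|_1\le(\log K)^{3K}\max_{i\le m}\frac{|q(X_i)|}{\langle X_i\rangle^K}.$$

*Proof.* Put $N=N_K$ and $s=1/\log K$. Let $G$ be a largest $(K,s)$-free subset of $[N]$, and let $W\subset\Pi_K$ consist of the polynomials vanishing at its points. Then $\dim W=N-\#G$, which has expectation $o(N)$.

We control $W$ by the small-ball method (Koltchinskii and Mendelson, 2015). Condition on $X_1,\dots,X_N$ and consider the sets
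$$A_w=\{x:w(x)>\|w\|_1(s\langle x\rangle)^K\},\qquad w\in W\setminus\{0\}.$$
They are positivity sets of functions in a vector space of dimension at most $\dim W+1$, so their VC dimension is at most $\dim W+1$ (Dudley, 1978). For a class of VC dimension $v$ and $M$ independent points, the expected uniform deviation of frequencies from probabilities is $O(\sqrt{v/M})$ (Vershynin, 2018, Theorem 8.3.23). For the remaining $m-N\gtrsim N$ points, this deviation therefore tends to zero in probability.

For large $K$, Proposition A.1 shows that $A_w$ or $A_{-w}$ has probability at least $1/4$. So w.h.p. every nonzero $w\in W$ satisfies $|w(X_i)|>\|w\|_1(s\langle X_i\rangle)^K$ for some $i\le m$.

Now let $a$ be the maximum in the statement. Put $q_1=\sum_{j\in G}q(X_j)L_j$ and $w=q-q_1\in W$. Then $\|q_1\|_1\le Ns^{-K}a$ and $s^K\|w\|_1\le a+\|q_1\|_1$. Hence $\|q\|_1\le3Ns^{-2K}a\le s^{-3K}a$ for large $K$. ∎

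**Lemma 5.3.** *Let $K$ be as in Lemma 5.2 and fix $\varepsilon\in(0,1)$. Then w.h.p. every $f\in\mathcal H$ with $\|f\|\le1$ and $\max_{i\le m}|f(X_i)|\le1/\sqrt{K!}$ satisfies $\|T_{(1-\varepsilon)K}f\|\le K^{-\varepsilon K/3}$.*

*Proof.* Write $T_Kf=k_0q$, and let $x$ be a landmark. If $|x|^2\le K$, then (2) gives
$$|q(x)|\le e^{K/2}\big(|f(x)|+\|(I-T_K)k_x\|\big)\le e^{K/2}\,\frac{1+|x|^K}{\sqrt{K!}}.$$
If $|x|^2>K$, then
$$q(x)^2\le e^{|x|^2}\|T_Kk_x\|^2=\sum_{j\le K}\frac{|x|^{2j}}{j!}\le(K+1)\frac{|x|^{2K}}{K!}.$$
Lemma 5.2 now gives $\|q\|_1\le K^{-K/2+o(K)}$. With $J=\lfloor(1-\varepsilon)K\rfloor$, (1) yields $\|T_Jf\|\le\sqrt{J!}\,\|q\|_1\le K^{-\varepsilon K/2+o(K)}$. ∎

**Lemma 5.4.** *There are integers $K\sim D_m$ and a constant $c$ such that w.h.p. the whole set $[m]$ is $(K,(\log m)^{-c})$-free.*

*Proof.* We multiply polynomials that vanish on different parts of the point set, as in Castelnuovo's classical bound for Hilbert functions. Put
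$$\delta=(\log m)^{-d},\qquad s=\delta^{2/\beta},\qquad s_1=m^{-3/\beta}.$$
Let $K_0$ and $K_1$ be the least integers with $N_{K_0}\ge m$ and $N_{K_1}>\delta m$. Then $K_0\sim D_m$ and $K_1\sim D_m/\log m$. By Lemma 5.1 and Markov's inequality, w.h.p. some $(K_0,s)$-free set $G$ omits at most $\delta m$ indices of $[m]$.

For each $i$, let $G_i$ be the lexicographically first largest $(K_0,s)$-free subset of $[m]\setminus\{i\}$, and put $B_i=[m]\setminus(G_i\cup\{i\})$. These sets do not depend on $X_i$. Since $G\setminus\{i\}$ is free, the preceding event implies $\#B_i\le\delta m$ for all $i$ at once.

Choose $r_i\in\Pi_{K_1}$, as a function of $(X_j)_{j\ne i}$, with $\|r_i\|_1=1$ and vanishing at the points of $B_i$. If $\#B_i>\delta m$, take $r_i=1$ instead. Choose also $h_j\in\Pi_1$, as a function of $X_j$, with $\|h_j\|_1=1$ and $h_j(X_j)=0$. By Proposition A.1 and a union bound over $m^2$ events, w.h.p.
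$$|r_i(X_i)|>(s_1\langle X_i\rangle)^{K_1},\qquad|h_j(X_i)|>s_1\langle X_i\rangle\qquad\text{for all }i\ne j.$$

Fix $i$, and take a monomial $w\in\Pi_{K_0}$ with $|w(X_i)|=\langle X_i\rangle^{K_0}$. Using the polynomials $L_j$ of the free set $G_i$, write
$$w=w_0+\sum_{j\in G_i}w(X_j)L_j,$$
where $w_0$ vanishes at the points of $G_i$. The right side has at most $m$ terms. Each has norm at most $ms^{-K_0}$ and vanishes at all but at most one point of $G_i$. Some term $u$ therefore satisfies $|u(X_i)|\ge\langle X_i\rangle^{K_0}/m$ and vanishes on $G_i\setminus\{j\}$ for some $j\ne i$.

The product $ur_ih_j$ has degree at most $K:=K_0+K_1+1$ and vanishes at every landmark except $X_i$. After division by its value at $X_i$, its norm is at most
$$m^2s^{-K_0}s_1^{-K_1-1}\langle X_i\rangle^{-K}.$$
Since $m^2s_1^{-K_1-1}=e^{O(K)}$ and $1/s$ is a fixed power of $\log m$, the lemma follows. ∎

### 5.2 Proof of Corollary 4.2

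*(i)* Let $B$ be the centered ball of volume $2(2\pi)^{d/2}\ell$. By (3), every projector of rank $\ell$ has error at least $\frac12\operatorname{vol}(B)\inf_Bp\gtrsim\ell^{1-\alpha}$.

For the upper bound, let $L\ge1$. To each $z\in\mathbb Z^d$ with $\langle z\rangle\le L$ assign the space $k_z\Pi_{J_z}$, where $J_z=\lceil2d+\alpha d\log(L/\langle z\rangle)\rceil$. The sum of these spaces has dimension $\lesssim\sum_z(1+\log(L/\langle z\rangle))^d\lesssim L^d$. On the unit cube centered at $z$, (2) bounds the squared error by $e^{-J_z}\le(\langle z\rangle/L)^{\alpha d}$. Each cube thus contributes $O(L^{-\alpha d})$ to the reconstruction error, and the complement of their union contributes $O(L^{d-\alpha d})$. Taking $L^d\asymp\ell$ gives $R_{C,\ell}\lesssim\ell^{1-\alpha}$.

The eigenvalue bounds follow from $i\lambda_{2i}\le R_{C,i}$ and $Ai\lambda_i\ge R_{C,i}-R_{C,Ai}$, with $A$ a large integer. (Asymptotics of this kind go back to Widom, 1963.)

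*(ii)* Put $\psi(J)=\mathbb P\{|X|^2>J\}\asymp J^{-d(\alpha-1)/2}$. The bounds on $p$ give $\psi((1\pm\varepsilon)J)=(1+O(\varepsilon))\psi(J)$. By Poisson tail bounds, (2) is exponentially small in $J$ for $|x|^2\le(1-\varepsilon)J$, and exponentially close to $1$ for $|x|^2\ge(1+\varepsilon)J$. Therefore
$$R(T_J)\sim\psi(J).\tag{5}$$
Theorem 4.1(i) and (4) now give $R(P_m)\le(1+o_p(1))\psi(D)$, where $D=D_m$.

Suppose $\alpha>2$, and choose $\eta>0$ with $(\frac12-\eta)(\alpha-1)>\frac12$. The expected rank of the projector $P_m-P_m^\circ$ is at most $m\psi(D^{1-2\eta})=o(D^{d/2})$. On the set $\{|x|^2>(1+2\varepsilon)D\}$ we have $p\lesssim D^{-\alpha d/2}$. On the same set, Theorem 4.1(ii) and (2) show that $\|P_m^\circ k_x\|=o(1)$ uniformly, w.h.p. Integrating
$$\|(I-P_m)k_x\|^2=1-\|P_m^\circ k_x\|^2-\|(P_m-P_m^\circ)k_x\|^2$$
over this set and using (3), we get
$$R(P_m)\ge(1-o_p(1))\,\psi((1+2\varepsilon)D)-o_p\big(D^{-d(\alpha-1)/2}\big).$$
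Letting $\varepsilon\to0$ completes this case.

Suppose $\alpha\le2$. The upper bound is Proposition A.3 with $r=\lceil m^{1/\alpha}\rceil$. By Theorem 4.1(iii), w.h.p. the coefficients of every unit vector in $\mathcal H_m$ have absolute sum at most $\sqrt m\,D^D$. The lower bounds follow from Lemma 5.5 below, with $M=m$, $g_j=f_j$ and $L=m^{1/(\alpha d)}\vee\sqrt{8D\log D}$.

*(iii)* Here $\ell(\log n)^2/n\lesssim R_{C,\ell}$. The claim follows from (i), (ii) and Proposition A.2.

*(iv) Upper bound.* Suppose first that $\theta\le2$. The error is nonincreasing in $\ell$, so we may apply Proposition A.2 with $\ell\wedge\lfloor n^{1/\alpha}\rfloor$ components. With (i) and (ii), this gives the exponent $\min\{\theta,1,\mu(1\vee\alpha/2)\}=\gamma$.

Suppose now that $\theta>2$. Then $\alpha>2$, $\gamma=\theta/2$ and $n\lesssim\ell^{\alpha/2}$. Put
$$D=D_\ell,\qquad\eta=\frac1{4(\alpha-1)},\qquad\rho=D^{1/2-\eta},\qquad J=\lfloor D/2\rfloor.$$
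The expected number of $i\le n$ with $|X_i|>\rho$ is $O(\ell^{3/4})$. So w.h.p. their features, together with $k_0\Pi_J$, span a space of dimension at most $\ell$. The min-max principle and (2) give
$$n\lambda_{\ell+1}(C_n)\le n\rho^{2J}/J!=D^{-\eta D+o(D)}.$$
Let $f$ be a unit vector orthogonal to the range of $P_m^\ell(C_n)$. Since $P_mf$ agrees with $f$ at the landmarks,
$$\sum_{i\le m}f(X_i)^2\le n\langle f,P_mC_nP_mf\rangle\le n\lambda_{\ell+1}(P_mC_nP_m)\le n\lambda_{\ell+1}(C_n).$$
For large $n$ this is at most $1/K!$, where $K=\lfloor\eta D/2\rfloor$. Lemma 5.3 gives $\|(I-P_m^\ell(C_n))T_{K/2}\|\le K^{-K/6}$. By (4) and (5), w.h.p. $R^{nys}_{C_n,\ell}\lesssim\ell^{-(\alpha-1)/2}$, as required.

*Lower bound.* The inequality $R^{nys}_{C_n,\ell}\ge R_{C,\ell}\vee R(P_m)$ accounts for the first two terms in $\gamma$. It remains to treat the case $1\vee\frac\theta2<\mu(1\vee\frac\alpha2)$, which forces $\alpha>2$. Choose $\gamma'\in(1\vee\frac\theta2,\frac{\mu\alpha}2)$ and put $L=n^{\gamma'/(\alpha d)}$. Then
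$$L^{\alpha d}\ge n,\qquad D_\ell\log n=o(L^2),\qquad(L\log L)^2=o(D_m).$$

Let $(a_j,f_j)_{j\le\ell}$ be the leading eigenpairs of $P_mC_nP_m$. We have $nP_mC_nP_m\succeq\sum_{i\le\ell}k_{X_i}\otimes k_{X_i}$. Theorem 4.1(iii), applied to the first $\ell$ points, therefore gives $a_j\ge D_\ell^{-2D_\ell}/n\ge e^{-L^2/4}$ w.h.p. Set
$$g_j=a_j^{-1}C_nf_j=\sum_{i\le n}\frac{f_j(X_i)}{na_j}\,k_{X_i}.$$
Its coefficients have absolute sum at most $e^{L^2/4}$, and $P_mg_j=f_j$.

By Theorem 4.1(i), (2) and (4), w.h.p. $\|(I-P_m)k_x\|\le e^{-D_m/5}$ whenever $|x|^2\le D_m/16$. Hence, for $|x|\le L\log L$,
$$|g_j(x)-f_j(x)|=|\langle g_j,(I-P_m)k_x\rangle|\le e^{L^2/4-D_m/5}\le e^{-L^2/4}.$$
Lemma 5.5 with $M=n$ yields $R^{nys}_{C_n,\ell}\gtrsim_pn^{-(1-1/\alpha)\gamma'}$. Now let $\gamma'\downarrow1\vee\frac\theta2$. ∎

**Lemma 5.5.** *Let $p(x)\asymp(1+|x|)^{-\alpha d}$, and let $L\to\infty$ with $L^{\alpha d}\ge M$. Let $Q$ be a random projector whose range has an orthonormal basis $f_1,\dots,f_r$, with $r\le M$. Suppose that w.h.p. there are functions $g_j=\sum_{i\le M}c_{ij}k_{X_i}$ such that, for every $j$,*
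$$\sum_i|c_{ij}|\le e^{L^2/4},\qquad\sup_{|x|\le L\log L}|f_j(x)-g_j(x)|\le e^{-L^2/4}.$$
*Then $R(Q)\gtrsim_pL^{-d(\alpha-1)}$.*

*Proof.* The number $v$ of indices $i\le M$ with $|X_i|>L$ has expectation $O(L^d)$. Given $\delta>0$, there is thus a constant $c_\delta$ such that $v\le c_\delta L^d$ with probability at least $1-\delta$. Choose a constant $A$ for which $\Omega=\{2L\le|x|\le AL\}$ has volume at least $2(2\pi)^{d/2}c_\delta L^d$.

Let $V\subset L^2(\Omega)$ be spanned by the features of these $v$ points. Every other $k_{X_i}$, $i\le M$, is at most $e^{-L^2/2}$ on $\Omega$. So for large $L$, each $f_j$ is uniformly within $2e^{-L^2/4}$ of an element of $V$ on $\Omega$.

Restriction to $\Omega$ followed by projection onto $V$ is an operator on $\mathcal H$ of rank at most $v$. By (3), its squared Hilbert–Schmidt norm is at most $(2\pi)^{d/2}v$. Therefore
$$\int_\Omega\|Qk_x\|^2dx=\sum_j\int_\Omega f_j^2\,dx\le(2\pi)^{d/2}v+4Me^{-L^2/2}\operatorname{vol}(\Omega)\le\tfrac34\operatorname{vol}(\Omega).$$
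It follows that $R(Q)\ge\frac14\operatorname{vol}(\Omega)\inf_\Omega p\ge c'_\delta L^{d-\alpha d}$. ∎

### 5.3 Proof of Corollary 4.3

*(i)* After a rigid motion, $X$ is centered and has independent coordinates. The eigenvalues of $C$ are then $\prod_j(1-e^{-\tau_j})e^{-\tau_j\nu_j}$, for $\nu\in\mathbb N_0^d$ (Rasmussen and Williams, 2006, Section 4.3.1). The number of $\nu$ with $\sum_j\tau_j\nu_j\le u$ is asymptotic to $u^d/(d!\,\bar\tau^d)$. Hence $-\log\lambda_i\sim\bar\tau D_i$, and summing over $i>\ell$ gives the first claim.

By (2), $R(T_J)=\mathbb P\{Z>J\}$, where $Z$ given $X$ is Poisson with mean $|X|^2$. Its generating function is
$$\mathbb Ez^Z=\mathbb Ee^{(z-1)|X|^2}=\prod_{j=1}^d(1+2\sigma_j^2)^{-1/2}\Big(1-\frac z{\cosh\tau_j}\Big)^{-1/2}.$$
The coefficient of $z^i$ in $(1-z)^{-1/2}$ lies between $1/(2i+1)$ and $1$. Thus $-\log R(T_J)\sim\tau_*J$.

W.h.p. all landmarks have norm at most $D_m^{1/4}$, so $P_m^\circ=P_m$ for $\eta=1/4$. The errors in Theorem 4.1(i) and (ii) decay faster than any exponential in $D_m$. Applying (4) in both directions and letting $\varepsilon\to0$ gives the second claim.

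*(ii)* By (i), $\ell\lesssim(\log n)^d$, so $\ell(\log n)^2/n=o(R_{C,\ell})$. Also by (i), $R(P_m)/R_{C,\ell}$ tends in probability to $0$ in the first case and to $\infty$ in the second. Proposition A.2 completes the proof. ∎

### 5.4 Proof of Proposition 4.4

Apply Lemma 5.5 with $M=m$, $g_j=f_j$ and $L=m^{1/(\alpha d)}\vee\sqrt{8b}$. Its hypothesis holds because $me^b\le e^{L^2/4}$ for large $m$. ∎

### 5.5 Proof of Proposition 4.5

A unit vector of the RKHS has the form $f(x)=\int e^{i\omega\cdot x}h(\omega)\Lambda(\omega)\,d\omega$ with $\int|h|^2\Lambda=1$. Let $K=\lfloor D_m/2\rfloor$, and let $q$ be the Taylor polynomial of $f$ of degree $K-1$ at the origin. For all $x$,
$$|f(x)-q(x)|\le\frac{|x|^K}{K!}\Big(\int|\omega|^{2K}\Lambda\Big)^{1/2}\le\langle x\rangle^KK^{-(1-1/\zeta)K+o(K)}.$$
If $f$ vanishes at the landmarks, Lemma 5.2 gives $\|q\|_1\le K^{-(1-1/\zeta)K+o(K)}$. Taking the supremum over such $f$, we obtain w.h.p.
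$$\|(I-P_m)k_x\|\le\langle x\rangle^KK^{-(1-1/\zeta)K+o(K)}.$$
Choose $u\in(1/\kappa,\,1-1/\zeta)$. For $\langle x\rangle\le K^u$, this bound decays faster than any power of $m$. Hence w.h.p. $R(P_m)\lesssim m^{-u(\alpha-1)}=o(\ell^{1-\alpha})$.

Inequality (3) holds for this kernel with the constant $(2\pi)^d\sup\Lambda$, so $R_{C,\ell}\gtrsim\ell^{1-\alpha}$ as in Section 5.2. Proposition A.2 completes the proof. ∎

## 6 Conclusions

For the Gaussian kernel, plain landmarks in the bulk of the distribution add Taylor features and so enlarge the region that is reconstructed. With Gaussian data, plain sampling needs only a constant factor more landmarks than the best possible scheme. With power-law data it needs at most about the square of the number of components, at a necessary cost in the size of the coefficients.

Several questions remain. The results are asymptotic in fixed dimension, and they make no claim about high-dimensional data or ordinary floating-point computation. A logarithmic gap is left at $\alpha=2$. For Gaussian data, we have not determined the error curve for $\ell<m$ once $\lambda_\ell$ falls below $1/n$. We have also not proved that the exponent $\zeta/(\zeta-1)$ in Proposition 4.5 is necessary for any kernel other than the Gaussian.

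## Appendix A. Technical Results

**Proposition A.1.** *Under Assumption 3.1 there are $c_0,\beta>0$ such that, for all $K\ge1$, all nonzero $q\in\Pi_K$ and all $s\in(0,1)$,*
$$\mathbb P\{|q(X)|\le\|q\|_1(s\langle X\rangle)^K\}\le c_0s^\beta.$$

*Proof.* Assume $\|q\|_1=1$, and expand $q$ in tensor Chebyshev polynomials. There are $N_K\le2^{K+d}$ terms. Each basis polynomial has norm at most $3^K$, and each coefficient is at most $2^d\sup_{[-1,1]^d}|q|$ in absolute value. Hence $\sup_{[-1,1]^d}|q|\ge(6\cdot4^d)^{-K}$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $V\subset\mathbb R^d$ and a measurable $E\subset V$ of positive volume,
$$\sup_V|q|\le\Big(\frac{4d\operatorname{vol}(V)}{\operatorname{vol}(E)}\Big)^K\sup_E|q|.$$
Take $V=[-\rho,\rho]^d$ with $\rho\ge1$, and $E=\{x\in V:|q(x)|\le(s\langle x\rangle)^K\}$. Since $\sup_E|q|\le(s\rho)^K$, we get $\operatorname{vol}(E)\lesssim s\rho^{d+1}$. The probability in the statement is therefore $\lesssim s\rho^{d+1}+\rho^{-d(\alpha-1)}$. Choose $\rho=s^{-1/(d+2)}$. ∎

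The remaining two propositions hold for every strictly positive definite continuous kernel on $\mathbb R^d$ with $k(x,x)\le1$.

**Proposition A.2.** *Let $t=(\log n)^2/n$. Uniformly in $\ell\le m\le n$,*
$$R_{C,\ell}\vee R(P_m)\le R^{nys}_{C_n,\ell}\le R(P_m)+R_{C,\ell}+o_p(1)\,(R_{C,\ell}+\ell t).$$

*Proof.* The lower bound holds because $\hat P:=P_m^\ell(C_n)$ has rank $\ell$ and its range lies in $\mathcal H_m$.

Put $\xi=\|(C+tI)^{-1/2}(C_n-C)(C+tI)^{-1/2}\|$. For $t\le\lambda_1$, the operator Bernstein inequality gives $\xi\le c(u+\sqrt u)$ with probability at least $1-\delta$, where $u=\log(8/(t\delta))/(nt)$ and $c$ is absolute (Minsker, 2017, applied as in Rudi et al., 2013, Lemma 3.6). Thus $\xi=o_p(1)$. Every finite-rank projector $Q$ satisfies
$$|\operatorname{tr}(Q(C_n-C))|\le\xi\,\big(\operatorname{tr}(QC)+t\operatorname{rank}Q\big).$$

Let $P$ maximize $\operatorname{tr}(PC)$ among projectors of rank $\ell$ with range in $\mathcal H_m$. Let $W$ project onto the sum of the ranges of $P$ and $\hat P$. Then $Q=W-P$ and $\hat Q=W-\hat P$ are projectors of rank at most $\ell$. Optimality of $\hat P$ for $C_n$ gives $\operatorname{tr}(\hat QC_n)\le\operatorname{tr}(QC_n)$. So, when $\xi<1$,
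$$R(\hat P)-R(P)=\operatorname{tr}(\hat QC)-\operatorname{tr}(QC)\le\frac{2\xi}{1-\xi}\big(\operatorname{tr}(QC)+\ell t\big).$$
Finally, $\operatorname{tr}(QC)\le R(P)-R(P_m)=\sum_{i>\ell}\lambda_i(P_mCP_m)\le R_{C,\ell}$. ∎

**Proposition A.3.** *For every integer $r\ge1$, $\ \mathbb ER(P_m)\le\frac{2r}{m+1}+2R_{C,r}$.*

*Proof.* We use a standard exchangeability argument (see Mourtada and Rosasco, 2022). Let $S=\sum_{i\le m+1}k_{X_i}\otimes k_{X_i}$, let $S_i$ omit the $i$-th term, and put $a_i=\langle k_{X_i},(S_i+I)^{-1}k_{X_i}\rangle\le1$. The squared distance from $k_{X_i}$ to the span of the other features is at most $a_i$. By the Sherman–Morrison formula,
$$\langle k_{X_i},(S+I)^{-1}k_{X_i}\rangle=\frac{a_i}{1+a_i}\ge\frac{a_i}2.$$
Let $Q$ project onto the $r$ leading eigenfunctions of $C$. Summing over $i$ gives
$$(m+1)\,\mathbb ER(P_m)\le2\,\mathbb E\operatorname{tr}\big(S(S+I)^{-1}\big)\le2r+2\,\mathbb E\operatorname{tr}((I-Q)S)=2r+2(m+1)R_{C,r}.\qquad∎$$
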